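# A Dimension-Free Variance Barrier for Multilevel Metropolis–Hastings, Attained by Regular Independence Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers how small the variance of a multilevel Monte Carlo increment can be made by coupling two Metropolis–Hastings chains whose targets are a distance $\epsilon$ apart. Existing bounds are of order $\epsilon$ per sample. Suppose that $q$ expectations are estimated by ergodic averages, and set $\omega_1(\epsilon)=\epsilon^2(1-\log\epsilon)^2$ and, for $q\ge2$, $\omega_q(\epsilon)=\epsilon^p$ with $p=(1+\sqrt{1+8/q})/2$. We prove that no coupling which proceeds in blocks of fixed length has variance of smaller order than $\omega_q(\epsilon)$. This assumes uniform ergodicity, a density condition on accepted moves, a first-order change in the law of the rejection probability, and a run length at least logarithmic in $1/\epsilon$. We then construct a Markov coupling which attains $\omega_q(\epsilon)$ for independence samplers, when the importance weight and the $q$ quantities have a regular joint density on a box. For these samplers the optimal rate depends on the number of expectations and not on the dimension of the state space, which may be infinite. For two expectations the exponent is the golden ratio.

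## 1 Introduction

Let $\pi$ be a probability measure on $(\mathsf X,\mathcal X)$ which is accessible only through approximations $\pi_0,\pi_1,\dots$ of increasing cost, and let $\varphi$ be a vector of $q$ quantities of interest. The multilevel Monte Carlo (MLMC) method [5] estimates each increment $[\pi_l-\pi_{l-1}](\varphi)$ separately. When the measures must be sampled by Markov chain Monte Carlo (MCMC), one can run a chain $(X_n)$ for $\pi_l$, coupled to a chain $(Y_n)$ for $\pi_{l-1}$, and use
$$
\widehat D_{l,N}=\frac1N\sum_{n=1}^N[\varphi(X_n)-\varphi(Y_n)]. \tag{1}
$$
The efficiency of the method is decided by the variance of (1).

Jasra, Law & Xu [7] write the chains as iterated maps and drive both with the same random numbers. If consecutive kernels are $\mathcal O(\epsilon_l)$ apart in total variation, and the maps are close and contract in mean square, their Theorem 3.1 gives a mean square error of $\mathcal O(\epsilon_l/N)$. In their experiment with a Gibbs sampler, the variance decays as the square of the bias. For kernels with an accept/reject step they explain that their assumptions may be incompatible, and they anticipate that a more elaborate coupling will be needed [7, Sections 3.1 and 5]. Our question is what the best such coupling can achieve.

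There has been a good deal of work on coupled Metropolis–Hastings (MH) chains. Couplings with a shared proposal and a shared acceptance variable are analyzed in [4, 10], the latter for independence samplers, and shared increments are used in [11]. Under a Doeblin condition, the coupling of [8] makes two nearby chains disagree for a fraction $\mathcal O(\epsilon_l)$ of the time. Most recently, [9, Theorem 3.4] finds the asymptotic variance of an independence-sampler increment to be a constant times $\epsilon_l$, plus $\mathcal O(\epsilon_l^2)$, and reduces the constant by transporting the proposal. The couplings in [12, 16] are designed to make chains with the same target meet. To our knowledge, it has not been established whether the first-order rate is a property of the kernels or only of the couplings that have been tried.

We show that it is a property of the couplings, but that the rate $\epsilon_l^2$ is out of reach. For $t\in[0,1]$ define
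$$
p=\frac{1+\sqrt{1+8/q}}2,\qquad
\omega_q(t)=\begin{cases}t^2(1-\log t)^2&\text{if }q=1,\\ t^{p}&\text{if }q\ge2.\end{cases} \tag{2}
$$

- Theorem 3.1 gives $\mathrm{Var}(\widehat D_{l,N})\ge c\,\omega_q(\epsilon_l)/N$ for $N\ge C\log(1/\epsilon_l)$. It concerns uniformly ergodic accept/reject kernels, under a density condition and a non-degeneracy condition. The coupling may use the whole past, and may plan any fixed number of steps at once.
- Theorem 3.2 gives a Markov coupling with mean square error at most $C\omega_q(\epsilon_l)/N$. It concerns independence samplers for which the weight and $\varphi$ have a joint density on a box that is Lipschitz and bounded away from zero. The kernels, and hence their mixing rates, are unchanged.

The second result is an existence statement, which shows that the first is sharp. We do not claim that its coupling is cheap to simulate.

The article is organized in the following way. Section 2 gives the setting and the idea. Section 3 states the results, Section 4 gives examples and Section 5 is a summary. The proofs are in Appendices A–C.

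## 2 Methodology

### 2.1 Notations

The space $(\mathsf X,\mathcal X)$ is standard Borel. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the $\mathbb L_p$-norm of a random variable. $\mathrm{Osc}$ and $\mathrm{Lip}$ denote oscillation and Lipschitz constant, $\mathbb I$ an indicator and $\mathrm{Leb}$ Lebesgue measure on a unit cube. For a random vector, $\mathrm{Var}(S)=\mathbb E|S-\mathbb ES|^2$. The constants $0<c,C<\infty$ may change from line to line. They never depend on $l$, $N$, the states or the coupling.

We usually write $\omega$ for $\omega_q$. Note that $p\in(1,2]$ and
$$
p(p-1)=2/q. \tag{3}
$$
The function $\omega$ is increasing, with $\omega(1)=1$, $\omega(t)\le Ct$ and $\omega(st)\ge s^2\omega(t)$ for $s\le1$. Also $t^2=o(\omega(t))$ as $t\to0$.

### 2.2 Set-Up

Let $h_l=2^{-l-1}$ and $\epsilon_l=h_l^\beta$ with $\beta>0$. Let $\nu$ be a probability measure without atoms. We consider $\pi_l$-invariant kernels
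$$
K_l(x,dy)=k_l(x,y)\nu(dy)+r_l(x)\delta_x(dy),
$$
so that $r_l(x)$ is the rejection probability at $x$. Any MH kernel whose proposal has a density w.r.t. $\nu$ is of this form. The function $\varphi$ is bounded and measurable, with values in a Euclidean space.

Fix $m\ge1$. A process $(X_n,Y_n)_{n\ge0}$ is an *$m$-step coupling* if there is a filtration $(\mathcal F_j)_{j\ge0}$ such that, for each $j$:

1. $(X_n,Y_n)_{n\le jm}$ is $\mathcal F_j$-measurable.
2. Given $\mathcal F_j$, the next $m$ values of $X$ have the law of $m$ steps of $K_l$ from $X_{jm}$, and the next $m$ values of $Y$ have the law of $m$ steps of $K_{l-1}$ from $Y_{jm}$.

The joint law within a block is arbitrary, as is the law of $(X_0,Y_0)$. A *Markov coupling* is a Markov chain on $\mathsf X\times\mathsf X$ whose kernel has marginals $K_l(x,\cdot)$ and $K_{l-1}(y,\cdot)$. It is an $m$-step coupling for every $m$. The scheme of [7] is a Markov coupling, whichever maps are used.

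### 2.3 Approach

The following informal calculation explains (2). It is not used in the proofs.

Suppose that the two rejection probabilities currently differ by $M$. With probability at least $M$, one chain stays while the other moves. A good coupling makes this move land close to the chain that stayed, say within $u$ in the value of $\varphi$ and within $s$ in the rejection probability. Accepted moves have a density, so this requires $su^q\gtrsim M$.

The discrepancy $u$ contributes $u^2$ to the variance, while $s$ is a new mismatch. If the total price of a mismatch $M$ is $M^p$, then $M^p\approx M(u^2+s^p)$. The best choice is $u^2\approx s^p\approx M^{p-1}$, and $su^q\approx M$ then gives (3). The case $q=1$ is critical, and all scales contribute.

Several ingredients are familiar. The comparison of a rejection atom with the mass of a small ball is used by Brown & Jones [3] to bound convergence rates from below. The logarithmic cost of transport in the plane goes back to [1]. Moving a little mass far, by moving a lot of mass a little, underlies the comparison of the quadratic Wasserstein distance with a negative Sobolev norm [13]. Martingale decompositions of (1) are used in [7]. What is needed here in addition is the feedback through the rejection probability, with different scales for $s$ and $u$.

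## 3 Theoretical Results

### 3.1 Assumptions

The lower bound uses the following conditions, which need only hold for all large $l$.

**(H1)** There is a $\rho\in(0,1)$ such that $\|K_l^n(x,\cdot)-\pi_l\|_{\mathrm{tv}}\le C\rho^n$ for all $x$ and $n$.

**(H2)** We have $k_l\le C$ and $|[\pi_l-\pi_{l-1}](\varphi)|\le C\epsilon_l$. Also $\nu(|\varphi-z|\le u)\le Cu$ for all $z$ and $u>0$.

**(H3)** There are an integer $q\ge1$ and an interval $I=(a_0,a_1)$, with $0<a_0<a_1\le1$, such that:

1. For all $a,z$ and $s,u>0$,
$$
\nu\big(r_l\in I,\ |r_l-a|\le s,\ |\varphi-z|\le u\big)\le Csu^q .
$$
2. If $q=1$, then $\varphi$ takes values in a compact interval $J$. The image of $k_l(x,y)\nu(dy)$ under $(r_l,\varphi)$ has a density on $I\times J$ which is bounded and Lipschitz, uniformly in $l$ and $x$.

**(H4)** With $F_l(v)=\pi_l(r_l\le v)$, there is a compact interval $I_0\subset I$ such that
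$$
\int_{I_0}|F_l(v)-F_{l-1}(v)|\,dv\ge c\,\epsilon_l .
$$

(H1) is assumption (A1) of [7]. (H3) 1. holds if $\varphi$ has $q$ components and $(r_l,\varphi)$ has a uniformly bounded density on $I\times\mathbb R^q$. (H4) says that the discretization changes the law of the rejection probability at first order. None of the conditions refers to the dimension of $\mathsf X$.

The upper bound concerns the independence sampler with proposal $\nu$, for instance the prior in an inverse problem. For measurable $G_l:\mathsf X\to[0,1]$ and $g_l:[0,1]\to(0,\infty)$, let
$$
\pi_l(dx)\propto g_l(G_l(x))\,\nu(dx),\qquad k_l(x,y)=1\wedge\frac{g_l(G_l(y))}{g_l(G_l(x))}. \tag{4}
$$

**(S)** The kernels are given by (4), $\varphi$ takes values in $[0,1]^q$, and for all $l$:

1. $g_l$ is twice differentiable, with $c\le g_l\le C$, $c\le g_l'\le C$ and $|g_l''|\le C$.
2. Under $\nu$, the vector $(G_l,\varphi)$ has a density $f_l$ on $[0,1]^{1+q}$, with $c\le f_l\le C$ and $\mathrm{Lip}(f_l)\le C$.
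3. $\|g_l-g_{l-1}\|+\|f_l-f_{l-1}\|+\|G_l-G_{l-1}\|\le C\epsilon_l$.

This is a strong condition. It is of the same type as (B1) 1.–3. of [7], but it constrains the density of only $1+q$ functions of the state.

### 3.2 Main Results

**Theorem 3.1.** *Assume (H1–4) and fix $m\ge1$. Then there exist $c>0$ and $C,l_0<\infty$ such that for any $l\ge l_0$, any $N\ge C\log(1/\epsilon_l)$ and any $m$-step coupling,*
$$
\mathrm{Var}(\widehat D_{l,N})\ge \frac{c\,\omega_q(\epsilon_l)}{N}.
$$

**Theorem 3.2.** *Assume (S). Then there exist $C<\infty$ and, for each $l\ge1$, a Markov coupling with the following property. Let $\psi:[0,1]^{1+q}\to\mathbb R$ be Lipschitz and set $\psi_l=\psi(G_l,\varphi)$. For any $N\ge1$ and any starting point $X_0=Y_0=x_0$,*
$$
\mathbb E\Big[\Big(\frac1N\sum_{n=1}^N[\psi_l(X_n)-\psi_{l-1}(Y_n)]-[\pi_l(\psi_l)-\pi_{l-1}(\psi_{l-1})]\Big)^2\Big]\le\frac{C\,\mathrm{Lip}(\psi)^2\,\omega_q(\epsilon_l)}N .
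$$
*In particular, the mean square error of $\widehat D_{l,N}$ is at most $C\omega_q(\epsilon_l)/N$.*

The proofs are in Appendices A and B respectively.

### 3.3 Verifying the Assumptions

Under (S), non-degeneracy can be read from the stationary acceptance rates $1-\pi_l(r_l)$.

**Proposition 3.1.** *Assume (S), and that for all large $l$*
$$
|\pi_l(r_l)-\pi_{l-1}(r_{l-1})|\ge c\,\epsilon_l . \tag{5}
$$
*Then (H1–4) hold, with the same $q$.*

The proof is in Appendix C. Combining the three statements identifies the optimal variance.

**Corollary 3.1.** *Assume (S) and (5), and fix $m\ge1$. For all large $l$ and all $N\ge C\log(1/\epsilon_l)$,*
$$
c\,\omega_q(\epsilon_l)\le\inf N\,\mathrm{Var}(\widehat D_{l,N})\le C\,\omega_q(\epsilon_l),
$$
*where the infimum is over all $m$-step couplings.*

The optimal order is thus $\epsilon_l^2\log^2(1/\epsilon_l)$ for one expectation and $\epsilon_l^{(1+\sqrt5)/2}$ for two. The exponent decreases to $1$ as $q$ grows.

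**Remark 3.1.** Suppose that a step at level $l$ is charged $h_l^{-\gamma}$, with no charge for the coupling itself. The usual criterion for MLMC to have the canonical Monte Carlo cost is $\sum_l(V_lh_l^{-\gamma})^{1/2}<\infty$, where $V_l$ is the variance per sample. In the setting of Corollary 3.1, the criterion can be met if and only if $\gamma<p\beta$. A first-order variance meets it only for $\gamma<\beta$.

## 4 Examples

Throughout this section $\vartheta_l=\vartheta+\epsilon_l$, with $\vartheta>0$ fixed.

### 4.1 Independence Samplers

Let $G_l=G$, where $(G,\varphi)$ satisfies (S) 2., and let $g_l(v)=\exp(\vartheta_lv)$. Then (S) holds. Let $F$ be the distribution function of $G$ under $\nu$, and write $\pi^\vartheta$ for the target with parameter $\vartheta$. The acceptance rate is $2\pi^\vartheta(1-F(G))$. Its derivative in $\vartheta$ is $-2\,\mathrm{Cov}_{\pi^\vartheta}(F(G),G)<0$, so (5) holds.

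The simplest case is $\mathsf X=[0,1]^{1+q}$ with $\nu=\mathrm{Leb}$ and $(G,\varphi)(x)=x$. Here the single coupling of Theorem 3.2 serves every Lipschitz function on $\mathsf X$, as in [7, Theorem 3.1].

For an infinite-dimensional case, let $x_0,x_1,\dots$ be independent and uniform on $[0,1]$ under $\nu$. Set $A(s)=\exp\{\sum_{i\ge1}x_i\phi_i(s)\}$, where $\sum_i(\|\phi_i\|+\|\phi_i'\|)<\infty$. Let $U$ solve $(AU')'=0$ with $U(0)=0$ and $U(1)=1$. Take $G(x)=U(x_0)$, the solution at an uncertain location, and $\varphi(x)=(x_1,\dots,x_q)$.

Given $(x_i)_{i\ge1}$, the variable $G$ has density $v\mapsto A(U^{-1}(v))\int_0^1A(s)^{-1}ds$. This is uniformly bounded above and below, and uniformly Lipschitz in $(v,x_1,\dots,x_q)$. Averaging over the other coordinates gives (S) 2., so Corollary 3.1 applies.

### 4.2 Random Walk Metropolis

Theorem 3.1 also covers the Gaussian random walk discussed in [7]. Let $\mathsf X=[0,1]^d$ with $d\ge3$, $\nu=\mathrm{Leb}$, $\pi_l(dx)\propto\exp(\vartheta_lx_1)dx$ and $\varphi(x)=x$. The increments have independent coordinates with a fixed centred Gaussian density $\phi$, and proposals outside $\mathsf X$ are rejected. We check (H1–4) with $q=d-1$.

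As $k_l$ is bounded above and below, (H1–2) hold. The rejection probability $r^\vartheta$ satisfies $1-r^\vartheta(x)=\alpha_\vartheta(x_1)\prod_{i\ge2}\alpha_0(x_i)$, where
$$
\alpha_\vartheta(t)=\int_{-t}^0\phi(v)\exp(\vartheta v)\,dv+\int_0^{1-t}\phi(v)\,dv .
$$
The derivative $\phi(t)\exp(-\vartheta t)-\phi(1-t)$ vanishes once, at a maximum of $\alpha_\vartheta$. Hence the only critical point of $r^\vartheta$ is its minimizer, with value $r_{\min}>0$.

Let $I=(a_0,1)$ with $a_0>r_{\min}$. For large $l$ we have $|\nabla r_l|\ge c$ on $\{r_l\in I\}$, and the second derivatives of $r_l$ are bounded. In a small ball which meets this set, $r_l$ therefore has slope at least $c/2$ in a fixed direction. Integrating along that direction gives (H3) for small $u$, and a finite cover gives it for all $u$.

The acceptance rate is a constant multiple of $\pi^\vartheta(\int_0^{1-x_1}\phi)$. Its derivative in $\vartheta$ is a covariance of $x_1$ with a strictly decreasing function of $x_1$, so it is not zero. For smooth $\psi$,
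$$
\partial_\vartheta\,\pi^\vartheta(\psi(r^\vartheta))=\mathrm{Cov}_{\pi^\vartheta}(\psi(r^\vartheta),x_1)+\pi^\vartheta(\psi'(r^\vartheta)\,\partial_\vartheta r^\vartheta).
$$
By dominated convergence, this is non-zero for some $\psi$ with $0\le\psi'\le1$ and $\psi'$ supported in a compact interval $I_0\subset(r_{\min},1)$. Choose $a_0\in(r_{\min},\min I_0)$. Then (H4) follows from
$$
|\pi_l(\psi(r_l))-\pi_{l-1}(\psi(r_{l-1}))|\le\int_{I_0}|F_l-F_{l-1}| .
$$

## 5 Summary

We have found the order of the smallest variance that a coupling in fixed blocks can give to the increment (1), for independence samplers satisfying (S) and (5). It lies strictly between $\epsilon_l^2$ and $\epsilon_l$, and is governed by the number of expectations. The lower bound holds for all kernels satisfying (H1–4), which gives a precise form to the preference of [7] for rejection-free samplers.

The results have limits. The lower bound is for the ergodic average (1), so it does not constrain estimators based on reweighting, such as [2, 6]. The coupling of Theorem 3.2 depends on $\varphi$ and requires sampling from $\nu$ given $(G_l,\varphi)$. It acts on the pair of states, and we do not know whether two separate maps with common random numbers can match it. We have not proved a matching upper bound for random walk proposals, or for densities $f_l$ that vanish at the boundary.

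## A The Lower Bound

We assume (H1–4), fix $m$ and write $\epsilon=\epsilon_l$, with $l$ large. Let $2\kappa$ be the distance from $I_0$ to the complement of $I$, and set $\chi(a)=(\kappa-\mathrm{dist}(a,I_0))_+$. Then $\chi$ is $1$-Lipschitz, $\chi\le1$, and $\chi(a)>0$ implies $[a-\kappa,a+\kappa]\subset I$.

For $x,y\in\mathsf X$, with $a=r_l(x)$ and $\bar a=r_{l-1}(y)$, define
$$
\begin{aligned}
M(x,y)&=|a-\bar a|,\\
V(x,y)&=(\chi(a)\vee\chi(\bar a))^6\,\omega(M(x,y)),\\
\Delta(x,y)&=|\varphi(x)-\varphi(y)|^2\,\mathbb I\{a\vee\bar a>a_0\}.
\end{aligned}
$$
For an $m$-step coupling put $\mathcal D_j=\mathbb E\Delta(X_{jm},Y_{jm})$ and $\mathcal V_j=\mathbb EV(X_{jm},Y_{jm})$. Let $n_*=\mathcal O(\log(1/\epsilon))$ be such that the bound in (H1) is at most $\epsilon^2$ for $n\ge n_*$. Let $j_*$ be the largest $j$ with $(j+2)m\le N-n_*$.

The first lemma shows that the variance controls $\Delta$. The second shows that $V$ doubles in each block, unless a price is paid in $\Delta$.

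**Lemma A.1.** *We have $\sum_{j=0}^{j_*}\mathcal D_j\le C\big(N^2\,\mathrm{Var}(\widehat D_{l,N})+N\epsilon^2\big)$.*

*Proof.* Let $f=\varphi-\pi_l(\varphi)$, $\bar f=\varphi-\pi_{l-1}(\varphi)$ and $S=\sum_{n=1}^N[f(X_n)-\bar f(Y_n)]$. For $jm\le N$,
$$
\mathbb E[S|\mathcal F_j]=\sum_{n=1}^{jm}[f(X_n)-\bar f(Y_n)]+\sum_{n=1}^{N-jm}[K_l^nf(X_{jm})-K_{l-1}^n\bar f(Y_{jm})]. \tag{6}
$$
The increments $\zeta_{j+1}=\mathbb E[S|\mathcal F_{j+1}]-\mathbb E[S|\mathcal F_j]$ are orthogonal, so $\sum_j\mathbb E|\zeta_j|^2\le N^2\,\mathrm{Var}(\widehat D_{l,N})$. If $j\le j_*+1$ and neither chain moves between times $jm$ and $(j+1)m$, then (6) and (H1–2) give
$$
\big|\zeta_{j+1}-m[\varphi(X_{jm})-\varphi(Y_{jm})]\big|\le C\epsilon . \tag{7}
$$

Fix $j\le j_*$, condition on $\mathcal F_j$ and write $(x,y)=(X_{jm},Y_{jm})$. Suppose that $r_l(x)>a_0$; the case $r_{l-1}(y)>a_0$ is symmetric. Let $E$ be the event that $X$ does not move in the next two blocks. It has probability at least $a_0^{2m}$. Put $T=|\zeta_{j+1}|+|\zeta_{j+2}|$ and, for $\eta>0$,
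$$
E'=E\cap\{T\le\eta\}\cap\{Y\text{ moves in the first of the two blocks}\}.
$$

Split $E'$ according to the set of times in the two blocks at which $Y$ moves. There are at most $2^{2m}$ such patterns. On a pattern with $i$ moves, the successive new values $(y_1,\dots,y_i)$ of $Y$ have a law dominated by $C\nu^{\otimes i}$.

- If $i=1$, then on $E$ neither chain moves in the second block. By (7), $E'$ forces $|\varphi(y_1)-\varphi(x)|\le\eta+C\epsilon$.
- If $i\ge2$, then by (6) we have $\zeta_{j+1}+\zeta_{j+2}=v(y_2,\dots,y_i)-n_1\varphi(y_1)$ on $E$. Here $n_1\ge1$ is the time spent at $y_1$, and the function $v$ is determined by $x$, $y$ and the pattern. For fixed $y_2,\dots,y_i$, the event $E'$ confines $\varphi(y_1)$ to a ball of radius $\eta$.

By (H2) and Fubini's theorem, $E'$ has probability at most $C(\eta+\epsilon)$. Fix $\eta$ so that this is at most $a_0^{2m}/2$ for large $l$.

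On $E\setminus E'$, either $T>\eta$ or (7) applies to the first block. As $\varphi$ is bounded, in both cases $|\varphi(x)-\varphi(y)|\le C(T+\epsilon)$. Since $E\setminus E'$ has probability at least $a_0^{2m}/2$,
$$
\Delta(x,y)\le C\big(\mathbb E[T^2|\mathcal F_j]+\epsilon^2\big).
$$
Take expectations and sum over $j$. $\square$

**Lemma A.2.** *For any $x,y$ and any coupling $(X',Y')$ of $K_l^m(x,\cdot)$ and $K_{l-1}^m(y,\cdot)$:*

1. $M(x,y)^3\,\mathbb I\{r_l(x)\vee r_{l-1}(y)>a_0\}\le C\,\mathbb E\Delta(X',Y')$.
2. $2V(x,y)\le\mathbb EV(X',Y')+C\,\mathbb E\Delta(X',Y')$.

*Proof.* Write $M,V$ for the values at $(x,y)$ and $M',V',\Delta'$ for those at $(X',Y')$. Set
$$
(a,z)=(r_l,\varphi)(x),\quad(\bar a,\bar z)=(r_{l-1},\varphi)(y),\quad(R,Z)=(r_l,\varphi)(X'),\quad(\bar R,\bar Z)=(r_{l-1},\varphi)(Y').
$$
By symmetry, and since otherwise both left sides vanish, we may assume that $a>\bar a$ and $a>a_0$.

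Decomposing by the time of the last acceptance,
$$
K_l^m(x,dx')=a^m\delta_x(dx')+\sum_{i=0}^{m-1}\Big(\int K_l^i(x,dw)\,k_l(w,x')\Big)r_l(x')^{m-1-i}\,\nu(dx').
$$
We call the second term the accepted part. It is dominated by $C\nu$, and when $q=1$ it inherits the property in (H3) 2. The same is true at level $l-1$.

Put $e=a^m-\bar a^m$, so that $cM\le e\le CM$. We have $\mathbb P(X'=x,\,Y'\ne y)\ge e$. Hence, if the accepted part at level $l-1$ gives mass at most $e/2$ to $\{(r_{l-1},\varphi)\in\mathsf B\}$, then
$$
\mathbb P\big(X'=x,\ (\bar R,\bar Z)\notin\mathsf B\big)\ge e/2 . \tag{8}
$$
By (H2), this applies to $\mathsf B=\{(a',z'):|z'-z|\le ce\}$ with $c$ small. On the event in (8) we then have $\Delta'\ge c^2e^2$, which proves 1.

For 2., write $\chi_*=\chi(a)\vee\chi(\bar a)$. Let $M_0>0$ be a small constant, to be chosen last. If $M\ge M_0$ or $\chi_*\le4M^{1/3}$, then $V\le CM^3$ and 1. suffices. We therefore assume that $M<M_0$ and $\chi_*>4M^{1/3}$. Then
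$$
|a'-a|\le M^{1/3}\quad\text{implies}\quad\chi(a')\ge\chi_*/2>0 . \tag{9}
$$

**Case $q\ge2$.** For small constants $\eta,c_0$ set
$$
u=\eta M^{(p-1)/2},\qquad s=c_0\eta^{-q}M^{(p-1)/p},\qquad\mathsf B=\{|a'-a|\le s,\ |z'-z|\le u\}.
$$
By (3), $su^q=c_0M$. If $M_0$ is small then $s\le\kappa$, so $[a-s,a+s]\subset I$. By (H3) we can choose $c_0$, independently of $\eta$, so that (8) applies.

On the event in (8), either $\Delta'\ge u^2$, or $M'>s$ and $V'\ge(\chi_*/2)^6s^p$. For any $C_1>0$ it follows that
$$
\mathbb EV'+C_1\mathbb E\Delta'\ge cM^p\min\{C_1\eta^2,\ \chi_*^6\,\eta^{-pq}\},
$$
with $c$ independent of $\eta$ and $C_1$. Choose $\eta$ small and then $C_1$ large. The right side is then at least $2\chi_*^6M^p=2V$.

**Case $q=1$.** Let $B\ge1$ be a large constant. In this case $c$ and $C$ do not depend on $B$, although $M_0$ does. Put
$$
\lambda=1-\log M,\qquad\sigma=B/\lambda\le1,\qquad u_0=M^{9/20},\qquad u_1=M^{2/5}.
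$$
Define $n(a',z')=|z'-z|\vee(|a'-a|/\sigma)$, and set $\xi=n(R,Z)$, $\bar\xi=n(\bar R,\bar Z)$ and $\bar n=n(\bar a,\bar z)$.

For $u\le u_1$, the set $\{n\le u\}\cap(\mathbb R\times J)$ lies in $I\times J$ and has area $v(u)\in[2\sigma u^2,4\sigma u^2]$. Let $\gamma$ be the difference at $(a,z)$ of the densities of the images of the two accepted parts, so that $|\gamma|\le C$. These densities are Lipschitz, so
$$
\mathbb P(\xi\le u)-\mathbb P(\bar\xi\le u)=a^m-\bar a^m\,\mathbb I\{\bar n\le u\}+\gamma v(u)+\mathcal O(u^3). \tag{10}
$$
The remainder is $\mathcal O(M^{6/5})$, hence at most $e/4$. If $\bar n>u$, then (10) is at least $a_0^m-Cu^2\ge e/2$. If $\bar n\le u$, its modulus is at least $e/2$ unless $|\gamma|v(u)\in[e/4,2e]$. These exceptional $u$ lie in an interval whose endpoints have ratio $4$.

Call a power of two $\varrho\in[u_0,u_1/2]$ *good* if $[\varrho,2\varrho]$ contains no exceptional $u$ and $\bar n\notin[\varrho/2,2\varrho]$. All but a bounded number are good, so there are at least $c\lambda$ good values. Let $\xi_-=\xi\wedge\bar\xi$ and $\xi_+=(\xi\vee\bar\xi)\wedge u_1$. For good $\varrho$,
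$$
\mathbb P(\xi_-\le u<\xi_+)\ge e/2,\qquad u\in[\varrho,2\varrho). \tag{11}
$$

Set $b_\varrho=c_0e/(\sigma\varrho)$. This is at most $\varrho/2$, since $M\lambda=o(u_0^2)$. The rejection atoms correspond to $\xi=0$ and $\bar\xi=\bar n$, neither of which lies in $[\varrho/2,2\varrho]$. Thus, for a suitable constant $c_0$,
$$
\int_\varrho^{2\varrho}\mathbb P(u-b_\varrho<\xi_-\le u)\,du\le b_\varrho\,\mathbb P(\varrho/2<\xi_-\le2\varrho)\le Cb_\varrho\sigma\varrho^2\le e\varrho/4 .
$$
With (11), this gives $\int_\varrho^{2\varrho}\mathbb P(\xi_-+b_\varrho\le u<\xi_+)\,du\ge e\varrho/4$. Summing over the good $\varrho$,
$$
\mathbb E(\xi_+-\xi_-)_+^2=\int\mathbb E\big[(\xi_+-\xi_-)\,\mathbb I\{\xi_-\le u<\xi_+\}\big]du\ge\sum_\varrho\frac{b_\varrho e\varrho}4\ge\frac{c\lambda M^2}\sigma=\frac{c\,\omega(M)}B. \tag{12}
$$

On $\{\xi_-<\xi_+\}$, one of $R,\bar R$ is within $u_1$ of $a$. By (9), on this event $\Delta'=|Z-\bar Z|^2$ and $V'\ge(\chi_*/2)^6\omega(M')$. With $t=M'\wedge\sigma u_1$, the triangle inequality also gives
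$$
(\xi_+-\xi_-)^2\le\Delta'+t^2/\sigma^2 .
$$
As $t\le M^{2/5}$, we have $1-\log t\ge2\lambda/5$. Hence $t^2/\sigma^2\le CB^{-2}\omega(t)\le CB^{-2}\omega(M')$. Multiplying (12) by $\chi_*^6B^2$ yields
$$
cB\,V\le B^2\,\mathbb E\Delta'+C\,\mathbb EV'.
$$
Taking $B$ large proves 2. $\square$

*Proof of Theorem 3.1.* Let $jm\ge n_*$. Let $\Psi_j$ be the length of the part of $I_0$ which lies between $r_l(X_{jm})$ and $r_{l-1}(Y_{jm})$. By (H1) and (H4), there is a $c_1>0$ such that for large $l$
$$
\mathbb E\Psi_j\ge\int_{I_0}\big|\mathbb P(r_l(X_{jm})\le v)-\mathbb P(r_{l-1}(Y_{jm})\le v)\big|\,dv\ge2c_1\epsilon .
$$
For small $t_0$ we have $\omega(t)/t\ge\omega(t_0)/t_0$ on $[t_0,1]$, and so $\omega(t)\ge(t-t_0)\omega(t_0)/t_0$ on $[0,1]$. Taking $t_0=c_1\epsilon$ gives $\mathbb E\omega(\Psi_j)\ge c\,\omega(\epsilon)$.

Now $\Psi_j\le M(X_{jm},Y_{jm})$, and if $\Psi_j>0$ the larger rejection probability exceeds $a_0$. If in addition $M(X_{jm},Y_{jm})\le\kappa/2$, then $\chi(r_l(X_{jm}))\ge\kappa/2$, so $\omega(\Psi_j)\le CV(X_{jm},Y_{jm})$. Otherwise $\omega(\Psi_j)\le CM(X_{jm},Y_{jm})^3$. By Lemma A.2 1., applied conditionally on $\mathcal F_j$,
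$$
c\,\omega(\epsilon)\le\mathcal V_j+\mathcal D_{j+1}. \tag{13}
$$

Lemma A.2 2. gives $\mathcal V_j\le\frac12\mathcal V_{j+1}+C\mathcal D_{j+1}$. Since $V\le1$, for $j<j_*$
$$
\mathcal V_j\le2^{-(j_*-j)}+C\sum_{i=j+1}^{j_*}2^{-(i-j)}\mathcal D_i. \tag{14}
$$
If $N\ge C\log(1/\epsilon)$ with $C$ large, then $j_*\ge N/(2m)$, $mj_*/3\ge n_*$ and $2^{-j_*/3}\le\epsilon^2$. Insert (14) into (13), sum over the integers $j\in[j_*/3,2j_*/3]$ and apply Lemma A.1. This gives
$$
cN\omega(\epsilon)\le N^2\,\mathrm{Var}(\widehat D_{l,N})+N\epsilon^2 .
$$
The result follows because $\epsilon^2=o(\omega(\epsilon))$. $\square$

## B The Upper Bound

We assume (S) and write $\epsilon=\epsilon_l$. Points of $[0,1]^{1+q}$ are written $(t,z)$, with $t\in[0,1]$ and $z\in[0,1]^q$. We begin by reducing the problem to this cube.

Let $\Phi_l^{-1}$ be the Rosenblatt transformation [14] of $f_l$, whose coordinates are the successive conditional distribution functions. By (S), these are uniformly Lipschitz, have slope at least $c$ in their last argument, and change by at most $C\epsilon$ between levels $l-1$ and $l$. Inverting one coordinate at a time shows that both $\Phi_l$ and $\Phi_l^{-1}$ are uniformly Lipschitz, and that both change by at most $C\epsilon$ between levels.

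Under $\nu$, the vector $\Theta_l=\Phi_l^{-1}(G_l,\varphi)$ is uniform on the cube. Moreover $g_l(G_l)=w_l(t)$, where $t$ is the first coordinate of $\Theta_l$. The function $w_l$ is increasing and uniformly Lipschitz, with $c\le w_l\le C$ and $\|w_l-w_{l-1}\|\le C\epsilon$. The image of the chain under $\Theta_l$ therefore has kernel
$$
P_l((t,z),d(t',z'))=\Big(1\wedge\frac{w_l(t')}{w_l(t)}\Big)dt'dz'+\Big(t-\frac{W_l(t)}{w_l(t)}\Big)\delta_{(t,z)}(d(t',z')),
$$
where $W_l(t)=\int_0^tw_l$. The density in this formula is at least some $\delta\in(0,1)$ which does not depend on $l$. The atom thus has mass at most $1-\delta$.

A Markov coupling of $P_l$ and $P_{l-1}$ lifts to one of $K_l$ and $K_{l-1}$. If the first reduced chain stays, so does $X$. If it moves to a point $v$, then $X$ is redrawn from $\nu(\cdot\,|\,\Theta_l=v)$. The same is done for $Y$. It therefore suffices to couple the reduced chains.

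The first lemma spreads part of an atom over a slice $\{t\}\times[0,1]^q$, at a cost in the $t$-direction whose constant is as small as we wish.

**Lemma B.1.** *For every $\eta>0$ there is a $C_\eta<\infty$ with the following property. For any $(t,z)$ and $e\in[0,1]$, there are a measure $\mu\le\delta\,\mathrm{Leb}$ on $[0,1]^{1+q}$ and a measure $\Gamma$ on pairs $((t_1,z_1),(t_2,z_2))$, with marginals $\mu+e\delta_{(t,z)}$ and $\mu+e\,\delta_t\otimes\mathrm{Leb}$, such that*
$$
\mathcal T:=\int|t_1-t_2|^p\,d\Gamma\le\eta e^p,\qquad\mathcal Z:=\int|z_1-z_2|^2\,d\Gamma\le C_\eta\,\omega(e).
$$

*Proof.* We may assume that $e>0$ and, by reflection, that $t\le1/2$. The *direct plan*, with $\mu=0$, has $\mathcal T=0$ and $\mathcal Z\le qe$. For small $e$ we instead shift mass along a family of curves.

Let $\alpha=1/2$ if $q=1$ and $\alpha=(p-1)/(2p)$ if $q\ge2$. Put $\kappa=(1-\alpha)/q$. Define $f(u)=u^\alpha$ on $[0,1]$, $f(u)=2-u$ on $[1,2]$ and $f=0$ elsewhere. Define $g(u)=(u_+\wedge1)^\kappa$. Let $\Xi$ and $Z$ be independent and uniform on $[1/2,1]$ and $[0,1]^q$. For $S\in(0,1/2]$, to be chosen, set
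$$
\gamma(u)=\big(t+S\,\Xi f(u),\ z+g(u)(Z-z)\big).
$$
Then $\gamma(u)=(t,z)$ for $u\le0$, and $\gamma(u)=(t,Z)$ for $u\ge2$.

For $0<u<2$, the point $\gamma(u)$ is uniform on a box in the cube. The box has volume $Su/2$ if $u\le1$ and $S(2-u)/2$ if $u\ge1$. It can contain a point with first coordinate $t+s$ only if $s/S\le f(u)\le2s/S$. Hence $\int_0^2\mathrm{Law}(\gamma(u))\,du$ has density at most
$$
\frac2S\Big(\frac{\log2}\alpha+\log2\Big)\le\frac3{\alpha S}.
$$
Put $b=\delta\alpha S/3$ and $\tau=e/b$, and define
$$
\mu=b\int_0^2\mathrm{Law}(\gamma(u))\,du,\qquad\Gamma=b\int_{-\tau}^2\mathrm{Law}(\gamma(u),\gamma(u+\tau))\,du .
$$
Then $\mu\le\delta\,\mathrm{Leb}$, and $\Gamma$ has the required marginals.

Suppose that $\tau\le1$. We bound the increments of $f$ and $g$ by the size of these functions when $u\le\tau$, and by their derivatives when $u>\tau$. This gives
$$
\mathcal T\le CbS^p\Big(\tau^{1+\alpha p}+\tau^p+\tau^p\!\int_\tau^1u^{(\alpha-1)p}du\Big),\qquad
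\mathcal Z\le Cb\Big(\tau^{1+2\kappa}+\tau^2\!\int_\tau^1u^{2\kappa-2}du\Big). \tag{15}
$$
Let $B\ge2$ be a large constant, on which $C$ does not depend.

**Case $q\ge2$.** Here $(1-\alpha)p>1$ and $\kappa<1/2$, so the first term dominates in each bound of (15). Let $\varrho=Be^{(p-1)/2}$. If $\varrho\ge1$, the direct plan has $\mathcal Z\le qe\varrho^2=qB^2e^p$.

Otherwise take $\tau=\varrho^{1/\kappa}<1$. By (3), this corresponds to
$$
S=\frac{3e}{\delta\alpha\tau}=CB^{-1/\kappa}\,e^{\,1-1/((1-\alpha)p)},
$$
which is at most $1/2$ for large $B$. We have $b\tau=e$ and $S\tau^\alpha=Ce\varrho^{-q}$. By (15) and (3),
$$
\mathcal T\le Ce\,(e\varrho^{-q})^p=CB^{-pq}e^p,\qquad\mathcal Z\le Ce\varrho^2=CB^2e^p .
$$

**Case $q=1$.** Here $p=2$ and $\alpha=\kappa=1/2$. Let $\lambda=1-\log e$ and $S=1/(B\lambda)$, so that $\tau=6Be\lambda/\delta\ge e$. If $\tau\ge1$, the direct plan has $\mathcal Z\le e\tau\le CB\omega(e)$. Otherwise (15) gives
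$$
\mathcal T\le CbS^2\tau^2\lambda\le Ce^2/B,\qquad\mathcal Z\le Cb\tau^2\lambda\le CBe^2\lambda^2 .
$$

In both cases the lemma follows on taking $B$ large in terms of $\eta$. $\square$

Next we treat the first coordinate. Extend $w_l$ by $w_l(1)$ to the right of $1$, and for $t,u\in[0,1]$ define
$$
T_l(t,u)=u\vee\big(t\wedge W_l^{-1}(uw_l(t))\big),\qquad\mathsf R_l(t)=[W_l(t)/w_l(t),\,t].
$$
As $w_l$ is increasing, $T_l(t,u)$ equals $W_l^{-1}(uw_l(t))$, $t$ or $u$, according as $u$ lies below, in or above $\mathsf R_l(t)$. So if $U$ is uniform on $[0,1]$, then $T_l(t,U)$ has the law of the first coordinate under $P_l((t,z),\cdot)$, and $\{U\in\mathsf R_l(t)\}$ is the rejection event. The maps $T_l$ are uniformly Lipschitz, and $\|T_l-T_{l-1}\|\le C\epsilon$.

**Lemma B.2.** *There are $\Lambda\ge1$ and $\theta<1$ such that, with $H(t)=\exp(\Lambda t)$, for all $l,t,\bar t$*
$$
\|H(T_l(t,U))-H(T_l(\bar t,U))\|_p\le\theta\,|H(t)-H(\bar t)| .
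$$

*Proof.* Almost everywhere, $\partial_tT_l(t,u)$ is $0$ for $u$ above $\mathsf R_l(t)$, is $1$ for $u\in\mathsf R_l(t)$, and lies in $[0,C]$ for $u$ below $\mathsf R_l(t)$. On the last event, $T_l(t,U)$ lies in $[0,t]$ and has density at most $1$. Thus
$$
\mathbb E|\partial_tH(T_l(t,U))|^p\le H'(t)^p\Big(1-\delta+C\int_0^t\exp\{-p\Lambda(t-s)\}\,ds\Big)\le H'(t)^p\,(1-\delta+C/\Lambda).
$$
Choose $\Lambda$ so that the last factor is less than $1$. Then integrate in $t$, using Minkowski's integral inequality. $\square$

Let $\ell=\omega(\epsilon)/\epsilon^p\ge1$. For $B\ge1$, $x=(t,z)$ and $y=(\bar t,\bar z)$, define
$$
\mathsf c(x,y)=|z-\bar z|^2+B\ell\,|H(t)-H(\bar t)|^p .
$$
As $p\le2$ and $H'\ge1$, we have $|x-y|^2\le\mathsf c(x,y)$.

**Lemma B.3.** *There are $B\ge1$ and $\theta<1$, independent of $l$, such that for all $x,y$ some coupling $(X',Y')$ of $P_l(x,\cdot)$ and $P_{l-1}(y,\cdot)$ satisfies*
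$$
\mathbb E\,\mathsf c(X',Y')\le\theta\,\mathsf c(x,y)+C\omega(\epsilon).
$$

*Proof.* Write $D=|H(t)-H(\bar t)|$, $\mathsf R=\mathsf R_l(t)$ and $\bar{\mathsf R}=\mathsf R_{l-1}(\bar t)$. Let $e$ and $\bar e$ be the lengths of $\mathsf R\setminus\bar{\mathsf R}$ and $\bar{\mathsf R}\setminus\mathsf R$. Then $e+\bar e\le C(D+\epsilon)$. Since $\omega(s)\le\ell(s^p+\epsilon^p)$ for $s\in[0,1]$,
$$
\omega(e)+\omega(\bar e)\le C\ell\,(D^p+\epsilon^p). \tag{16}
$$

Let $U$ and $Z$ be independent and uniform on $[0,1]$ and $[0,1]^q$. Define $X^*$ and $Y^*$ to have first coordinates $T_l(t,U)$ and $T_{l-1}(\bar t,U)$. Their remaining coordinates are $z$ and $\bar z$ if $U\in\mathsf R\cap\bar{\mathsf R}$, and are both $Z$ otherwise. Then
$$
\mathrm{Law}(X^*)=P_l(x,\cdot)-e\delta_x+e\,\delta_t\otimes\mathrm{Leb}.
$$

Take $\mu$ and $\Gamma$ from Lemma B.1. The measure $P_l(x,\cdot)-e\delta_x-\mu$ is non-negative. Leaving this mass in place, and using $\Gamma$ for the rest, couples $X^*$ to some $X'\sim P_l(x,\cdot)$. In the same way, couple $Y^*$ to $Y'\sim P_{l-1}(y,\cdot)$. Draw $X'$ given $X^*$, and $Y'$ given $Y^*$, from these couplings.

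Write $X'=(t',z')$, $Y'=(\bar t',\bar z')$ and $D'=|H(t')-H(\bar t')|$. Minkowski's inequality and Lemmata B.1 and B.2 give
$$
\begin{aligned}
\|D'\|_p&\le\theta D+C\epsilon+C\eta^{1/p}(D+\epsilon),\\
\|z'-\bar z'\|_2&\le(1-\delta)^{1/2}|z-\bar z|+C_\eta^{1/2}\big(\omega(e)^{1/2}+\omega(\bar e)^{1/2}\big).
\end{aligned}
$$
Fix $\eta$ so that the total coefficient of $D$ in the first line is less than $1$. For $k\in\{p,2\}$ and any $\iota>0$ we have $(u+v)^k\le(1+\iota)u^k+C_\iota v^k$. Using this and (16), there is a $\theta_1<1$ such that
$$
\mathbb E(D')^p\le\theta_1D^p+C\epsilon^p,\qquad\mathbb E|z'-\bar z'|^2\le\theta_1|z-\bar z|^2+C\ell\,(D^p+\epsilon^p).
$$
Hence $\mathbb E\,\mathsf c(X',Y')\le(\theta_1+C/B)\,\mathsf c(x,y)+CB\omega(\epsilon)$. Take $B$ large. $\square$

*Proof of Theorem 3.2.* For a continuous non-negative cost with finite optimal values, and marginals which depend measurably on a parameter, optimal couplings can be chosen measurably in that parameter [15, Corollary 5.22]. Applied to $\mathsf c$, this gives a Markov coupling of $P_l$ and $P_{l-1}$ which satisfies the bound of Lemma B.3. We lift it to $\mathsf X\times\mathsf X$.

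Write $(\tilde X_n,\tilde Y_n)=(\Theta_l(X_n),\Theta_{l-1}(Y_n))$. By (S) 3., $|\tilde X_0-\tilde Y_0|\le C\epsilon$, so $\mathsf c(\tilde X_0,\tilde Y_0)\le C\omega(\epsilon)$. Iterating Lemma B.3,
$$
\sup_{n\ge0}\mathbb E|\tilde X_n-\tilde Y_n|^2\le C\omega(\epsilon). \tag{17}
$$

Assume that $\mathrm{Lip}(\psi)\le1$. Set
$$
u_j=P_l^j(\psi\circ\Phi_l),\qquad\bar u_j=P_{l-1}^j(\psi\circ\Phi_{l-1}),\qquad v_j=u_j-\bar u_j .
$$
Then $\|v_0\|\le C\epsilon$, and $v_j$ converges to $b=\pi_l(\psi_l)-\pi_{l-1}(\psi_{l-1})$. The minorization by $\delta\,\mathrm{Leb}$ gives $\mathrm{Osc}(u_j)+\mathrm{Osc}(\bar u_j)\le C(1-\delta)^j$.

The density of $P_l(x,\cdot)$ is uniformly Lipschitz in $x$, and $\|P_l(x,\cdot)-P_{l-1}(x,\cdot)\|_{\mathrm{tv}}\le C\epsilon$. Also $v_{j+1}=P_lv_j+(P_l-P_{l-1})\bar u_j$. Therefore
$$
\begin{aligned}
\mathrm{Lip}(u_{j+1})&\le(1-\delta)\,\mathrm{Lip}(u_j)+C\,\mathrm{Osc}(u_j),\\
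\mathrm{Osc}(v_{j+1})&\le(1-\delta)\,\mathrm{Osc}(v_j)+C\epsilon\,\mathrm{Osc}(\bar u_j),\\
\|v_{j+1}-v_j\|&\le\mathrm{Osc}(v_j)+C\epsilon\,\mathrm{Osc}(\bar u_j).
\end{aligned}
$$
With $\theta_2=1-\delta/2$, these imply $\mathrm{Lip}(u_j)\le C\theta_2^j$ and $\|v_j-b\|\le C\theta_2^j\epsilon$. So $d_j(x,y)=u_j(x)-\bar u_j(y)-b$ satisfies
$$
|d_j(x,y)|\le C\theta_2^j\,(|x-y|+\epsilon). \tag{18}
$$

The error in the theorem is $S/N$, where $S=\sum_{n=1}^Nd_0(\tilde X_n,\tilde Y_n)$. By (18),
$$
|\mathbb ES|\le\sum_{n=1}^N|d_n(\tilde X_0,\tilde Y_0)|\le C\epsilon .
$$
Let $A_n=\sum_{j=0}^{N-n}d_j(\tilde X_n,\tilde Y_n)$, and let $(\mathcal F_n)$ be the natural filtration of the pair. Then $S-\mathbb ES$ is the sum over $1\le n\le N$ of the martingale differences $A_n-\mathbb E[A_n|\mathcal F_{n-1}]$. By (17) and (18), $\mathbb EA_n^2\le C\omega(\epsilon)$. Hence $\mathbb ES^2\le CN\omega(\epsilon)$.

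The statement about $\widehat D_{l,N}$ follows by taking $\psi$ to be each of the last $q$ coordinates. $\square$

## C Verifying the Assumptions

*Proof of Proposition 3.1.* We treat the conditions in order.

**(H1–2).** We have $c\le k_l\le1$, which gives (H1) and the first part of (H2). The second part follows from (S) 3. and
$$
\pi_l(\varphi)=\frac{\int z\,g_l(v)f_l(v,z)\,dv\,dz}{\int g_l(v)f_l(v,z)\,dv\,dz}.
$$
The third holds because the first component of $\varphi$ has a bounded density under $\nu$.

**(H3).** Let $f_l^1$ be the first marginal of $f_l$. Then $r_l=\tilde r_l(G_l)$, where
$$
\tilde r_l(v)=\int_0^v\Big(1-\frac{g_l(s)}{g_l(v)}\Big)f_l^1(s)\,ds,\qquad\tilde r_l'(v)=\frac{g_l'(v)}{g_l(v)^2}\int_0^vg_l(s)f_l^1(s)\,ds .
$$
Thus $\tilde r_l'$ is uniformly Lipschitz, $cv\le\tilde r_l'(v)\le Cv$, and $\|\tilde r_l-\tilde r_{l-1}\|\le C\epsilon_l$. In particular, $\tilde r_l(1)$ converges to some $r^*>0$.

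Take any $0<a_0<a_1<r^*$. For large $l$, the range of $\tilde r_l$ contains $I$, and $\tilde r_l'\ge c$ on $\tilde r_l^{-1}(I)$. On $I\times[0,1]^q$, the law of $(r_l,\varphi)$ under $\nu$ has density
$$
(a,z)\mapsto f_l(v,z)/\tilde r_l'(v),\qquad v=\tilde r_l^{-1}(a).
$$
For the image of $k_l(x,y)\nu(dy)$, this is multiplied by $1\wedge\{g_l(v)/g_l(G_l(x))\}$. Both densities are uniformly bounded and Lipschitz, which proves (H3).

**(H4).** Let $\Pi_l$ be the distribution function of $G_l$ under $\pi_l$. Its slope lies in $[c,C]$, and $\|\Pi_l-\Pi_{l-1}\|\le C\epsilon_l$. For a uniform variable $U$, set $R_l=\tilde r_l(\Pi_l^{-1}(U))$. Then $R_l$ has distribution function $F_l$, and $|R_l-R_{l-1}|\le C\epsilon_l$.

Let $I_0=[\eta,r^*-\eta]$. For large $l$, using $\tilde r_l'(v)\ge cv$,
$$
\int_{[0,1]\setminus I_0}|F_l-F_{l-1}|\le C\epsilon_l\,\mathbb P\big(R_l\notin[2\eta,r^*-2\eta]\big)\le C\sqrt\eta\,\epsilon_l ,
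$$
with $C$ independent of $\eta$. By (5), $\int_0^1|F_l-F_{l-1}|\ge c\epsilon_l$. So (H4) holds when $\eta$ is small, with $I=(\eta/2,r^*-\eta/2)$. $\square$
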